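# Simultaneous Direct-Search for Min-Max Problems and the Rate of Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for direct-search in min-max games rely on an inner loop that nearly solves one player's problem. We ask what happens when both players poll and move at once. We prove that this method converges linearly on every smooth strongly-convex-strongly-concave game, provided the forcing constant is large enough. The required constant is exponential in the dimension. For condition number $\kappa$ and minimal positive bases of $\mathbb R^n$, it must exceed the error level of the function estimates by a factor $\kappa^n$. We prove upper and lower bounds that match up to logarithmic factors. The analysis views polling as a form of fictitious play. It also shows that fictitious play converges at rate $\tilde{\mathcal O}(t^{-2/(n+m)})$ in every $n\times m$ zero-sum matrix game. This improves the Robinson–Shapiro rate $\mathcal O(t^{-1/(n+m-2)})$ and, for square matrices, matches the exponent in the lower bound of Daskalakis and Pan.

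## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} f(x,y),\tag{1}$$

where only estimates of the values of $f$ are available. A direct-search method evaluates $f$ at distance $\sigma$ along finitely many directions, and moves to the best point if the improvement exceeds $c\sigma^2$.

Anagnostidis, Lucchi and Diouane (2021) adapted this scheme to (1), allowing errors $\epsilon_f\sigma^2$ in the estimates. Their max player runs direct-search almost to optimality before each step of the min player. Their conditions on the forcing constant $c$ are mild: it must exceed a fixed multiple of $\epsilon_f$, plus a term polynomial in the problem constants. They motivate the sequential design by results on the instability of simultaneous gradient updates.

Gradient methods, however, need no inner loop when $f$ is strongly convex in $x$ and strongly concave in $y$. Simultaneous gradient descent ascent (GDA) then converges, and tolerates relative gradient errors of order $1/\kappa$. *Can direct-search also do without the inner loop, and how accurate must its estimates then be?*

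The usual analysis gives no answer. It uses only that an accepted direction makes an acute angle with the steepest one, and we show that this property is insufficient in games. What matters is that each player takes the *best* polled direction. Our contributions are as follows.

- We prove last-iterate linear convergence of simultaneous direct-search, for arbitrary positive spanning sets (Theorem 3).
- We determine the accuracy it needs. If both players use the same minimal positive basis of $\mathbb R^n$ and $\epsilon_f$ is at least the smoothness constant, the threshold for convergence is $c/\epsilon_f=\tilde\Theta(\kappa^n)$. If any sufficiently improving move may be accepted, the method can fail for arbitrarily large $c$, even with exact values (Theorem 4).
- We determine the worst-case exponent of fictitious play in $n\times n$ zero-sum games, which is $1/n$ (Corollary 2).

Constants may depend on the spanning sets, and hence on the dimension. A tilde hides logarithmic factors.

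## 2 Related Work

**Direct-search methods.** Vicente (2013) established the complexity of direct-search for smooth minimization. Rinaldi et al. (2024) weakened the assumptions on stochastic estimates, and Huang and Zhang (2026) studied non-convergence under random polling. Dzahini et al. (2025) survey the area. We know of no guarantee for direct-search with simultaneous updates in a game.

**Gradient play.** Derivative-free methods that estimate gradients have polynomial complexity in strongly monotone games (Drusvyatskiy et al., 2021). Our lower bound concerns polling and does not apply to them. For nonconvex-strongly-concave games, even GDA needs separated timescales (Li et al., 2022). This is why we assume strong convexity for the min player.

**Fictitious play.** Robinson (1951) proved that the process of Brown (1951) converges in zero-sum games. Shapiro (1958) extracted the rate $\mathcal O(t^{-1/(n+m-2)})$ from her proof, and this is the best general bound we know of. Daskalakis and Pan (2014) showed that, with suitable tie-breaking, the error for the $n\times n$ identity matrix is $\Omega(t^{-1/n})$ for infinitely many $t$. Abernethy et al. (2021) obtained $\mathcal O(t^{-1/2})$ for diagonal matrices with lexicographic tie-breaking. Wang (2025) gave a lower bound of order $t^{-1/3}$ that does not rely on tie-breaking.

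We borrow Robinson's induction over unused actions, and the Lyapunov function of continuous best-response dynamics (Hofbauer and Sorin, 2006). Our lower bound nests subgames as Daskalakis and Pan do, and uses the Hamiltonian view of van Strien (2011). It needs a different construction, because strong convexity dissipates energy and breaks exact ties.

## 3 Preliminaries

### 3.1 Min-Max Games

We write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. Norms are Euclidean.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. We set $\kappa=L/\mu$.

It follows that $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$. A point with $\|\nabla f\|\le\epsilon$ is an $\epsilon$-first-order Nash equilibrium.

### 3.2 Direct-Search Methods

**Spanning sets.** The players use finite positive spanning sets $\mathcal D_x\subset\mathbb R^n$ and $\mathcal D_y\subset\mathbb R^m$ of unit vectors, regarded as disjoint. Both have cosine measure at least $\chi>0$. That is, for every vector $h$, some direction $d$ satisfies $\langle d,h\rangle\ge\chi\|h\|$. A *minimal positive basis* of $\mathbb R^n$ is a positive spanning set with $n+1$ elements.

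**Scores and gaps.** The *score* of $d\in\mathcal D_x$ is $S_d=-\langle\nabla_xf,d\rangle$, and that of $e\in\mathcal D_y$ is $S_e=\langle\nabla_yf,e\rangle$. The *gap* $\Gamma_v$ of a direction $v$ is its owner's largest score minus $S_v$. We measure progress by

$$\Phi=\max_dS_d+\max_eS_e,\qquad \chi\|\nabla f\|\le\Phi\le\sqrt2\,\|\nabla f\|.\tag{2}$$

**Estimates.** We use the accuracy notion of Anagnostidis et al., with probability one.

**Assumption 2.** At iteration $k$, with step size $\sigma_k$, the estimates satisfy $|f_k-f|\le\epsilon_f\sigma_k^2$ at all polled points.

For noise of bounded variance, medians of sample means and a union bound enforce this with any prescribed probability below one.

## 4 Inexact Best-Response Play

Let $f=x^\top Ay$, and suppose both players start at the origin. Then $y$ is a weighted sum of the max player's past directions, and the min player's best polled direction is a best response to that history. This is fictitious play. We now isolate the structure that survives for nonlinear $f$.

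Two players have disjoint finite sets of actions, $N$ in total. On a compact time interval, each plays one action at a time and switches finitely often. Let $T_v(J)$ be the time for which $v$ is played during an interval $J$. We say that $v$ is *played in $J$* if $T_v(J)>0$.

**Assumption 3.** There are $\delta>0$, a $2$-Lipschitz function $\psi$, and $1$-Lipschitz functions $g_v\ge0$ such that $g_v=0$ while $v$ is played. For every $J=[s,t]$, the *gain* $G(J)=\psi(t)-\psi(s)$ satisfies

$$|J|\,(G(J)-\delta)\le\sum_vT_v(J)\,\big(g_v(t)-g_v(s)\big).\tag{3}$$

For an interval with positive gain, define

$$\tau_v(J)=1+\frac{T_v(J)}{G(J)}\le\frac{3|J|}{G(J)},\qquad \Lambda(J)=\log\Big(3+\frac{|J|}{G(J)}\Big).$$

**Theorem 1.** *Under Assumption 3, there are $C,p\ge1$, depending only on $N$, such that for every interval $I=[a,b]$ with positive gain and every action $u$,*

$$|I|^2\le C\Lambda(I)^p\,\delta^2\prod_v\tau_v(I),\tag{4}$$

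$$|I|\min\{|I|,g_u(a)\}\le C\Lambda(I)^p\,\delta^2\prod_{v\ne u}\tau_v(I).\tag{5}$$

Robinson's induction removes one unused action at each time scale. We remove two. When a maximal period without one action begins, a second action must be far from optimal, and (5) allows us to discount that action as well.

For a matrix $A\in[-\frac12,\frac12]^{n\times m}$, fictitious play starts from $x_0=0$ and $y_0=0$. At time $t$, it increments a coordinate $i\in\arg\min_i(Ay_t)_i$ of $x_t$ and a coordinate $j\in\arg\max_j(A^\top x_t)_j$ of $y_t$.

**Corollary 2.** *There is $C$, depending only on $n+m$, such that for every such matrix, every tie-breaking rule and every $t\ge3$,*

$$\max_j\frac{(A^\top x_t)_j}{t}-\min_i\frac{(Ay_t)_i}{t}\le C(\log t)^C\,t^{-2/(n+m)}.$$

For $n=m$, the example of Daskalakis and Pan shows that the exponent is optimal.

## 5 Algorithm & Convergence Guarantees

The players share one step size. They move when their two improvements add up to more than $c\sigma^2$.

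> **Algorithm 1: Simultaneous-Direct-Search**
>
> **Input:** $z_0=(x_0,y_0)$, $\sigma_0>0$, $c>0$, $\gamma>1$. For $k=0,1,\dots$:
>
> 1. **Poll.** Choose $d_k\in\mathcal D_x$ minimizing $f_k(x_k+\sigma_kd,y_k)$ and $e_k\in\mathcal D_y$ maximizing $f_k(x_k,y_k+\sigma_ke)$.
> 2. **Test.** The iteration succeeds if $f_k(x_k,y_k+\sigma_ke_k)-f_k(x_k+\sigma_kd_k,y_k)>c\sigma_k^2$.
> 3. **Update.** On success, set $z_{k+1}=z_k+\sigma_k(d_k,e_k)$ and $\sigma_{k+1}=\gamma\sigma_k$. Otherwise, set $z_{k+1}=z_k$ and $\sigma_{k+1}=\sigma_k/\gamma$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $N=|\mathcal D_x|+|\mathcal D_y|$. There is $C$, depending only on $N,\chi,\gamma$, such that if*

$$c\ge C(L+\epsilon_f)\,\kappa^{N/2-1}(1+\log\kappa)^C,$$

*then for $0<\epsilon\le G_0:=\|\nabla f(z_0)\|$, Algorithm 1 satisfies $\|\nabla f(z_k)\|\le\epsilon$ for all*

$$k\ge C\Big(\frac c\mu\log\frac{2G_0}{\epsilon}+\Big|\log\frac{c\sigma_0}{G_0}\Big|\Big).$$

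For minimal positive bases, the exponent $N/2-1$ equals $(n+m)/2$. The next result shows that it is sharp when $n=m$. It also covers *opportunistic polling*, which scans the pairs $(d,e)$ in some order and accepts the first that passes the test.

**Theorem 4.** *Let both players use the same minimal positive basis $\mathcal D$ of $\mathbb R^n$. There is $C$, depending only on $\mathcal D$ and $\gamma$, such that the following holds for $\kappa\ge C$, $c\ge C\mu$ and $\sigma_0>0$. In each case below, there are a quadratic game satisfying Assumption 1 and a run with $\|\nabla f(z_k)\|\ge c\sigma_0/2$ for all $k$.*

1. *Algorithm 1 is used, with $\epsilon_f\ge L$, $c\le\epsilon_f\kappa^n/C$, and suitable estimates satisfying Assumption 2.*
2. *Opportunistic polling is used, with exact values and a suitable order at each iteration.*

Smaller forcing constants do not help. If $c<L\le\epsilon_f$, the errors can make every iteration succeed, so the steps grow without bound. For $\epsilon_f\ge L$, the threshold for convergence on the whole class is therefore $c=\tilde\Theta(\epsilon_f\kappa^n)$.

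The construction uses $n$ nested oscillations. The estimation errors drive the innermost one, and each oscillation in turn sustains another that is about $\kappa$ times larger.

## 6 Conclusion

Direct-search converges without an inner loop in strongly-convex-strongly-concave games. In the worst case, however, it needs relative accuracy $\kappa^{-n}$, whereas GDA needs $\kappa^{-1}$. This supports the sequential design of Anagnostidis et al. for a reason specific to polling.

We have not removed the logarithmic factors. We also leave open the sharp threshold for larger spanning sets, for $n\ne m$, and for Algorithm 1 with exact function values.

## A Proofs of Section 4

### A.1 Proof of Theorem 1

Give the first player an extra action, counted in $N$, that is never played and whose function $g$ is a constant larger than the time horizon. For this action, (5) is (4). It therefore suffices to prove (5).

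We use induction on the number of actions played in $I$. The claim is vacuous when this number is below two. We write $X\lesssim Y$ for $X\le C\Lambda(I)^pY$, where $C,p$ depend only on $N$ and the stage of the induction.

Let $I=[0,T]$ and $G=G(I)$, and assume $g_u(0)>0$. For $G/4\le t\le T$, put

$$\tau_v(t)=1+\frac{T_v([0,t])}{G}\le\frac{5t}G,\qquad \ell(t)=\min\{t,g_u(0)\}.$$

The action $u$ is not played before time $\ell(t)$. Hence, for each such $t$, the owner of $u$ has an action $w_1\ne u$ and the opponent has an action $w_2$ with

$$\tau_{w_1}(t)\ge\frac{\ell(t)}{NG},\qquad \tau_{w_2}(t)\ge\frac t{NG}.\tag{6}$$

If $G\le4\delta$, then (6) at $t=T$ gives (5). Assume from now on that $G>4\delta$.

**Step 1: fixing a scale.** Let $t^*\ge G/4$ be the last time at which $\psi(t)-\psi(0)=G/2$. Cut $[t^*,T]$ whenever $t$ or $\tau_u(t)$ first reaches a power of two. There are $\mathcal O(\Lambda(I))$ pieces, so one piece $[t_0,t_1]$ has gain $\gtrsim G$. Write $\tau_v=\tau_v(t_1)$ and $\ell=\ell(t_1)$. It suffices to prove

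$$t_1\,\ell\,\tau_u\lesssim\delta^2\prod_v\tau_v.\tag{7}$$

To see this, take $w_1,w_2$ from (6) at time $T$. Then $\tau_{w_2}(T)/\tau_{w_2}\gtrsim T/t_1$. Also $\tau_{w_1}(T)/\tau_{w_1}\gtrsim\ell(T)/\ell$, because either $\ell=\ell(T)$ or $\ell=t_1$. The other factors are nondecreasing in time, so dividing (7) by $\tau_u$ gives (5).

**Step 2: some action is always distant.** Put $R=t_1+\ell\tau_u$. For $t\in[t_0,t_1]$, apply (3) to $[0,t]$. Since $\psi(t)-\psi(0)-\delta\ge G/4$,

$$\sum_v\frac{T_v([0,t])}G\,g_v(t)\ge\frac t4+(\tau_u(t)-1)\ell\ge\frac R{32}.$$

The last inequality uses $t\ge t_1/2$, $\ell\le t_1$ and $\tau_u(t)\ge\tau_u/2$. Thus some action $v$ played in $[0,t]$ satisfies

$$g_v(t)\ge h_v:=\frac{R}{32N\tau_v}.$$

Call such an action *distant at $t$*. By the Lipschitz property, $h_v\le t$, and $v$ is not played at any time less than $h_v$ away from $t$.

**Step 3: maximal absences.** For $t\in(t_0,t_1]$, let $s(t)$ be the smallest $s\ge0$ for which some action $v$ played in $I$ satisfies

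$$T_v([s,t])=0\quad\text{and}\quad t-s\ge h_v.$$

It exists by Step 2. Iterate the map $s(\cdot)$ from $t_1$ until it reaches or passes $t_0$. This splits $[t_0,t_1]$ into finitely many *full* intervals $[s(t),t]$ with $s(t)>t_0$, and one *initial* interval $[t_0,t]$. Each has an absent action $v$ with $h_v\le t_1$. The induction hypothesis therefore applies to those with positive gain.

Let $J=[s,t]$ be full, and let $v'$ be distant at $s$. Then $v'$ is played in $J$. Otherwise it would be absent from $[s-h_{v'},t]$, contradicting the minimality of $s$. Consequently,

$$v'\ne v,\qquad |J|\ge h_v,\qquad \min\{|J|,g_{v'}(s)\}\ge h_{v'}.\tag{8}$$

One of the following two cases holds.

**Case 1: the full intervals have total gain $\gtrsim G$.** The positive weights $\omega(J)=\sum_wT_w(J)/(G\tau_w)$ sum to at most $N$. Hence some full interval has $G(J)\gtrsim G\,\omega(J)$. This gives $\tau_w(J)\lesssim\tau_w$ for every $w$, and so $\Lambda(J)=\mathcal O(\Lambda(I))$.

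Apply (5) to $J$ and $v'$. Using (8) and $\tau_v(J)=1$, we obtain

$$h_vh_{v'}\lesssim\delta^2\prod_{w\ne v,v'}\tau_w.$$

Thus $R^2\lesssim\delta^2\prod_w\tau_w$, which implies (7).

**Case 2: the initial interval $J$ has gain $\gtrsim G$.** Now $\tau_w(J)\lesssim\min\{\tau_w,|J|/G\}$ for all $w$, and again $\Lambda(J)=\mathcal O(\Lambda(I))$. Let $W$ be any set of three actions containing the absent action $v$. Apply (4) to $J$, bounding the factors of the other two members of $W$ by $|J|/G$. This gives

$$G^2\prod_{w\in W}\tau_w\lesssim\delta^2\prod_w\tau_w.$$

Include in $W$ a most played action of each player during $[0,t_1]$. Both have $\tau_w\gtrsim t_1/G$. To obtain (7), we need a third member with $\tau_w\gtrsim\ell\tau_u/t_1$.

If $v$ is not yet included, take $v$, since $h_v\le t_1$ gives $\tau_v\gtrsim R/t_1$. Otherwise take one of $u$ and $w_1$ that is not yet included, with $w_1$ from (6) at time $t_1$. This is possible because they are distinct actions of the same player. Both qualify, since $\ell\le t_1$ and $\tau_u\le5t_1/G$. ∎

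### A.2 Proof of Corollary 2

Interpolate $x_t,y_t$ linearly. Use the scores $S_i=-(Ay)_i$ and $S_j=(A^\top x)_j$, and define $\Gamma_v$ and $\Phi$ from them as in Section 3. These are $1$-Lipschitz in time, and the gap of an action is at most $1$ while it is played. On any interval, with $\Delta$ denoting increments,

$$\sum_vT_v\,\Delta S_v=-\Delta x^\top A\Delta y+\Delta x^\top A\Delta y=0.$$

Hence Assumption 3 holds with $\psi=\Phi$, $g_v=(\Gamma_v-1)_+$ and $\delta=2$.

The quantity to be bounded is $\eta=\Phi(t)/t$. If $\eta\le1/t$, we are done. Otherwise (4) on $[0,t]$ gives $t^2\le4C\log^p(3+t)\,(3/\eta)^{n+m}$. ∎

## B Proofs of Section 5

Put $\bar\epsilon=L+2\epsilon_f$. The estimated improvement along a direction $v$, relative to $f(z_k)$, differs from $\sigma_kS_v(z_k)$ by at most $\bar\epsilon\sigma_k^2/2$. Therefore:

- **(P1)** The directions chosen by Algorithm 1 have gaps at most $\bar\epsilon\sigma_k$.
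- **(P2)** The left side of the test differs from $\sigma_k\Phi(z_k)$ by at most $\bar\epsilon\sigma_k^2$.

Multiplying $f,c,\epsilon_f,L,\mu$ by a common factor leaves the algorithm unchanged.

### B.1 Proof of Theorem 3

Normalize $L=1/3$. For large $C$ we have $c\ge\max\{2\bar\epsilon,16\}$ and $1+2/c\le\gamma$. By (P2), success implies $\sigma_k\le2\Phi(z_k)/c$, and failure implies $\sigma_k>\Phi(z_k)/(2c)$.

Join the iterates into a path $z(t)$ on which a successful iteration plays $(d_k,e_k)$ for time $\sigma_k$. Along this path, $\Phi$ and all gaps are $1$-Lipschitz. On any interval $J$, strong monotonicity gives

$$\sum_vT_v(J)\,\Delta S_v=-\langle\Delta z,\Delta F\rangle\le-\mu\|\Delta z\|^2.$$

Equivalently,

$$|J|\,\Delta\Phi+\mu\|\Delta z\|^2\le\sum_vT_v(J)\,\Delta\Gamma_v.\tag{9}$$

Set $\theta=\chi^2\mu/8$.

**Claim.** *Suppose time $0$ corresponds to an iterate, $\rho>0$, and $\rho\le\Phi\le4\rho$ on $[0,T]$. Then $\Phi(T)\le\Phi(0)+\rho-\theta T$.*

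By (P1), the gap of a direction is at most $(\bar\epsilon+1)\sigma_k\le\delta/2$ while it is played, where $\delta=64\bar\epsilon\rho/c$. Put $g_v=(\Gamma_v-\delta/2)_+$. With the constants of Theorem 1, let

$$K=C\log^p(3+1/\theta)\,(3/\theta)^{N-2}.$$

The hypothesis on $c$ ensures $K\delta^2<\rho^2/64$. In particular, $\delta<\rho/8$.

At every time some direction has gap at least $\rho/2$. Indeed, one player's largest score is at least $\rho/2$, and that player also has a nonpositive score. Call a time *marked* if at least two directions have gap at least $\rho/4$.

Starting from $s_0=0$, let $t_i=\min\{s_i+\rho/8,T\}$. Let $s_{i+1}$ be the first marked time in $[t_i,T]$, or $T$ if there is none. Stop when $T$ is reached.

Every direction played in $J_i=[s_i,s_{i+1}]$ has gap below $\rho/4$ at time $t_i$. For directions played before $t_i$, this follows from the Lipschitz property. On $[t_i,s_{i+1})$, exactly one direction has gap at least $\rho/4$, and its gap is at least $\rho/2$. By continuity it is the same direction throughout, so it is not played there.

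Two facts follow. First, some direction $v_i$ is not played in $J_i$. Second, every pair $(d,e)$ played in $J_i$ satisfies

$$\langle(d,e),-F(z(t_i))\rangle\ge\Phi(t_i)-\rho/2\ge\tfrac\chi2\|F(z(t_i))\|.$$

Thus $\|\Delta z\|\ge\chi|J|/2$ on each subinterval $J\subset J_i$. By (9), Assumption 3 holds on $J_i$ with $\psi(t)=\Phi(t)+2\theta t$.

Suppose $G(J_i)>\theta|J_i|$. Then (4) gives $G(J_i)^2\le9K\delta^2<\rho^2/4$. If $J_i$ is neither the first nor the last interval, then $|J_i|\ge\rho/8$ and $s_i$ is marked. Some $u\ne v_i$ then has $g_u(s_i)\ge\rho/8$. Since $\tau_{v_i}(J_i)=1$, (5) gives $\rho^2/64\le K\delta^2$, a contradiction.

Hence $G(J_i)\le\theta|J_i|$, except on at most two intervals, whose gains are below $\rho/2$. Summing proves the claim.

**Contraction.** Start a stage at an iterate with $\Phi=2\rho$. By the claim, $\Phi$ stays at most $3\rho$, and it cannot remain above $\rho$ for longer than time $2\rho/\theta$. End the stage after the step during which $\Phi$ reaches $\rho$. That step lasts at most $6\rho/c\le\rho/2$, so the stage multiplies $\Phi$ by at most $3/4$. A stage may start at any iterate, so also $\Phi(z_l)\le\frac32\Phi(z_k)$ for all $l\ge k$.

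**Counting iterations.** Once $\sigma_k\ge\Phi(z_k)/(2\gamma c)$, this inequality persists. It holds after any failure, and a success multiplies $\sigma_k$ by $\gamma$ and $\Phi$ by at most $1+2/c$. Until it first holds, all iterations succeed, so their number is $\mathcal O(1+|\log(c\sigma_0/G_0)|)$. Afterwards each stage has $\mathcal O(c/\mu)$ successes.

Let $\epsilon'=2\chi\epsilon/3$. While $\Phi>\epsilon'$, we have $\sigma_k\ge\min\{\sigma_0,\epsilon'/(2\gamma c)\}$. Failures therefore outnumber successes by at most $\max\{0,\log_\gamma(2\gamma c\sigma_0/\epsilon')\}$. Within $\mathcal O(\log(2G_0/\epsilon))$ stages we reach $\Phi\le\epsilon'$. By (2), all later iterates satisfy $\|\nabla f\|\le\epsilon$. ∎

### B.2 Proof of Theorem 4

We construct a closed path that uses only directions with small gaps, and then make the algorithm follow it. Implicit constants depend only on $\mathcal D$.

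**The game.** Write $\mathcal D=\{d_0,\dots,d_n\}$. There are weights $\lambda_i>0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_id_i=0$. Put $\pi_j=\sum_{i\ge j}\lambda_i$. In the basis $(d_j-d_{j-1})_{j=1}^n$, the vector $d_i$ has coordinates $(1_{j\le i}-\pi_j)_j$. Let $\xi,\eta$ be the coordinates of $x,y$ in this basis, and set

$$f=\sum_{j=1}^n\Big(-\alpha_j\xi_j\eta_j+\frac\nu2(\xi_j^2-\eta_j^2)\Big),\qquad \alpha_j=a^j.$$

Here $a\le1/3$ is a sufficiently small constant, and $\nu>0$ is sufficiently small in terms of $a$. In particular, $n\nu\le a^{n+1}$. Constants in terms written $\mathcal O(a)$ do not depend on $a$.

Let $P=-\nabla_\xi f$ and $Q=\nabla_\eta f$. These vectors determine $(x,y)$. The min player's score for $d_i$ is $\sum_{j\le i}P_j-\sum_j\pi_jP_j$, and the max player's score is the same expression in $Q$.

We temporarily allow mixtures of directions. Let $u_j$ and $v_j$ be the weights that the min and max players put on indices at least $j$. Then $\dot\xi_j=u_j-\pi_j$ and $\dot\eta_j=v_j-\pi_j$.

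**Systems of order $k$.** Such a system has state $(P,Q)\in\mathbb R^k\times\mathbb R^k$ and piecewise constant controls $1=u_0\ge u_1\ge\dots\ge u_{k+1}=0$, and likewise $v$. For $1\le j\le k$,

$$\dot P_j=\alpha_j(v_j-\pi_j)-\nu_j(u_j-\pi_j)-\beta_j,\qquad \dot Q_j=-\alpha_j(u_j-\pi_j)-\nu(v_j-\pi_j).\tag{10}$$

For $j<k$ we require $\nu_j=\nu$ and $\beta_j=0$. The last coefficients satisfy $\nu\le\nu_k\le(n-k+1)\nu$ and $0\le\beta_k\le3a\alpha_k$. The game itself is the system of order $n$ with $\beta_n=0$.

Fix $\delta>0$. A path is *admissible* if, whenever $u_i>u_{i+1}$, the sum $\sum_{j\le i}P_j$ is within $\delta$ of the largest partial sum, and likewise for $v$ and $Q$. The empty sum is included. In the game, this says that all directions in use have gap at most $\delta$.

For $k\ge2$, suppose $v_k=0$ and $Q_k\le0$. There are two reductions to order $k-1$.

- **(R−)** If $u_k=0$ and $P_k\le0$, delete the last coordinates.
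- **(R+)** If $u_k=u_{k-1}$ and $P_k\ge0$, replace $P_{k-1}$ by $P_{k-1}+P_k$ and delete the last coordinates. The new last coefficients are $\nu+\nu_k$ and $\alpha_k\pi_k+\nu_k\lambda_{k-1}+\beta_k\le3\alpha_k$.

In both cases, each discarded partial sum is unused and is at most a retained one. Admissibility of the reduced path therefore implies that of the original.

**Free orbits.** Let $b_k(p)\in\mathbb R^k$ have last coordinate $p$, previous coordinate $-p_+$ if $k\ge2$, and zeros elsewhere. All its partial sums are maximal, except the one of index $k-1$ if $p>0$, and the one of index $k$ if $p<0$.

At a state $(b_k(p),b_k(q))$, use the controls

$$u_k=u_{k-1}1_{p>0},\qquad v_k=v_{k-1}1_{q>0},\qquad u_j=v_j=\pi_j\quad(j\le k-2).$$

For $k\ge2$, choose $u_{k-1},v_{k-1}$ so that $P_{k-1}+p_+$ and $Q_{k-1}+q_+$ remain zero. After division by $\alpha_{k-1}$, these two linear equations are $\mathcal O(a)$ perturbations of $u_{k-1}=v_{k-1}=\pi_{k-1}$. They therefore have a unique solution, which is feasible.

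The state keeps its form, and only maximal partial sums are used. In each quadrant of the $(p,q)$ plane the velocity is constant, with

$$\dot p=\alpha_k\big(\pi_{k-1}1_{q>0}-\pi_k+\mathcal O(a)\big),\qquad \dot q=-\alpha_k\big(\pi_{k-1}1_{p>0}-\pi_k+\mathcal O(a)\big).$$

So $(p,q)$ turns clockwise around the origin. We call this path a *free orbit*. Define

$$H=\max_i\sum_{j\le i}P_j+\max_i\sum_{j\le i}Q_j-\sum_j\pi_j(P_j+Q_j)-\frac{\beta_k}{\alpha_k}Q_k.$$

Along a free orbit, (10) gives

$$\dot H=\sum_j\Big((u_j-\pi_j)\dot P_j+\big(v_j-\pi_j-\tfrac{\beta_j}{\alpha_j}\big)\dot Q_j\Big)=\mathcal O(\nu).$$

Put $Z_k(q)=(0,b_k(q))$. For $\rho>0$, we have $H=(\pi_k+\beta_k/\alpha_k)\rho$ at $Z_k(-\rho)$. A full turn from this point takes time $\mathcal O(\rho)$, and so multiplies the radius $\rho$ by $1+\mathcal O(\nu)$.

Let $E_{\rm in}(\rho)$ and $E_{\rm out}(\rho)$ be the straight pieces of the free orbit that end and start at $Z_k(-\rho)$, respectively.

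**Lemma 5.** *For each $1\le k\le n$ there is $C_k$ such that the following hold in every system of order $k$, whenever $C_k\nu\le\theta\le1/C_k$ and $0<\rho\le\delta\theta^{-k}/C_k$.*

*(a) If $|\rho'-\rho|\le\theta\rho$, an admissible path leads from a point of $E_{\rm in}(\rho)$ to a point of $E_{\rm out}(\rho')$. It lasts at most $C_k\rho$ and stays within $C_k\theta\rho$ of the union of these segments.*

*(b) For $q=\pm\rho$, admissible paths lead from $0$ to $Z_k(q)$ and from $Z_k(q)$ to $0$. Each lasts at most $\rho/\theta$ and stays within $C_k\rho$ of the origin.*

*Proof.* We use induction on $k$, enlarging $C_k$ as needed.

*Part (a) for $k=1$.* The lines containing the two segments have slopes of opposite signs, bounded away from zero. They meet at a point with $q<0$ and $|p|=\mathcal O(\theta\rho)\le\delta$. Switch $u_1$ from $1$ to $0$ there, instead of at $p=0$. This is admissible.

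*Part (a) at order $k$ implies (b) at order $k$.* Follow the free orbit from $Z_k(q)$. At each later approach to the negative $q$-axis, use (a) with parameter $M\theta$ to multiply the radius by $1-M\theta$. Here $M$ is a large constant. Each turn then shrinks the radius by a factor at most $1-M\theta/4$. The total duration is $\mathcal O(\rho/(M\theta))$, with a constant independent of $M$.

Stop once $\|P\|_1,\|Q\|_1\le\delta$. In this region every control is admissible. The velocities in (10) cover a ball of constant radius about zero, so we can move straight to the origin in time $\mathcal O(\rho)$. Choosing $M$ and then $C_k$ large bounds the total duration by $\rho/\theta$.

The path from $0$ to $Z_k(q)$ is built in the same way, backwards from its endpoint. In forward time, each use of (a) now multiplies the radius by $1+M\theta$.

*Part (b) at order $k-1$ implies (a) at order $k$.* Let $r=\mathcal O(\theta\rho)$ be a number specified below. We build a path on $[-h,h']$ with $v_k=0$ throughout and $(P_k,Q_k)=(0,-\rho')$ at time $0$.

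- On $[-h,0]$, set $u_k=u_{k-1}$ and steer the system reduced by (R+) from $0$ to $Z_{k-1}(r)$.
- On $[0,h']$, set $u_k=0$ and steer the system reduced by (R−) from $Z_{k-1}(r)$ to $0$.

The two parts agree at time $0$. By (b) with parameter $M'\theta$, they exist with $h,h'\le|r|/(M'\theta)=\mathcal O(\rho/M')$. For a large constant $M'$, the pair $(P_k,Q_k)$ stays within a small multiple of $\rho$ from $(0,-\rho')$, so $Q_k<0$. Since $v_k=0$, (10) gives $\dot P_k<0$. Thus $P_k$ has the signs required by the two reductions, and the path is admissible.

After time $0$, the pair $(P_k,Q_k)$ moves with its free velocity. The path therefore ends on $E_{\rm out}(\rho')$.

It remains to make it start on $E_{\rm in}(\rho)$. Let $\bar u$ and $(V_1,V_2)$ be the free values of $u_{k-1}$ and $(\dot p,\dot q)$ on that segment. Put $U(t)=\int_{-h}^t(u_{k-1}-\bar u)$. The free controls keep the reduced system at rest. Integrating its last two equations shows that $U(t)$ is a fixed linear function of the reduced state. In particular, $U(t)=\mathcal O(|r|)$ and

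$$U(0)=-\frac r{\alpha_{k-1}+\nu(\nu+\nu_k)/\alpha_{k-1}}.$$

By (10),

$$(P_k,Q_k)(-h)=(0,-\rho')+(\nu_k,\alpha_k)\,U(0)-h\,(V_1,V_2).$$

The starting point therefore lies on $E_{\rm in}(\rho)$ exactly when

$$\rho'-\rho=(\alpha_k-\nu_kV_2/V_1)\,U(0).$$

This equation does not involve $h$, and for small $\nu$ it determines $r=\mathcal O(\theta\rho)$. Finally, the reduced state and $U$ are $\mathcal O(|r|)$ throughout, which gives the distance bound. ∎

**A closed path.** In the game, $H=\Phi$. Apply Lemma 5(a) with $k=n$ and $\theta$ a large constant multiple of $\nu$, to undo the change of radius during one free turn. We obtain a constant $C_0$ such that, whenever

$$0<\rho\le\delta\nu^{-n}/C_0,\tag{11}$$

there is a periodic admissible path $z(t)$ on which $\Phi=(1+\mathcal O(\nu))\pi_n\rho$.

**Rounding the mixtures.** Put $\sigma=\sigma_0$. Let $\omega_{l,i}$ be the min player's average weight on $d_i$ during $[l\sigma,(l+1)\sigma]$. There are indices $i_l$ with $\omega_{l,i_l}>0$ such that, for all $l$ and $i$,

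$$\Big|\#\{l'\le l:i_{l'}=i\}-\sum_{l'\le l}\omega_{l',i}\Big|\le1.$$

This is a standard flow rounding (cf. Knuth, 1995). For a finite horizon, send $\omega_{l,i}$ from a unit source $l$ to a node $(l,i)$. Carry the partial sums along arcs $(l,i)\to(l+1,i)$ to a common sink. By integrality of network flows, there is an integer flow between the floors and ceilings of these values. König's lemma extends the choice to an infinite horizon.

Choose indices $j_l$ for the max player in the same way, and let

$$z^l=z(0)+\sigma\sum_{l'<l}(d_{i_{l'}},d_{j_{l'}}).$$

Then $\|z^l-z(t)\|=\mathcal O(\sigma)$ for $t\in[l\sigma,(l+1)\sigma]$. At $z^l$, the prescribed directions have gaps at most $\delta+\mathcal O(\sigma)$. Choosing $\rho=\sqrt\gamma\,c\sigma/\pi_n$ gives

$$\Phi(z^l)=(1+\mathcal O(\nu))\sqrt\gamma\,c\sigma+\mathcal O(\sigma).\tag{12}$$

**Parameters.** Let $C_1$ be sufficiently large in terms of $\mathcal D$ and $\gamma$, and take $C=C_1^3$. Replace $L$ and $\epsilon_f$ by their minima with $c/C_1$. This only restricts the available games and estimates. Afterwards $\kappa\ge C_1^2$ and $L,\epsilon_f\le c/C_1$. In case 1 we still have $\epsilon_f\ge L$ and $c\le\epsilon_f\kappa^n/C_1$.

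Normalize $L$ to a large constant depending only on $\mathcal D$. Take $\nu$ to be a suitable constant multiple of $\mu$. Then $f$ satisfies Assumption 1, its gradient is $\mathcal O(1)$-Lipschitz independently of the chosen $L$, and $\nu=\Theta(1/\kappa)$.

By (12) and (P2), an iteration at $z^l$ succeeds with step size $\sigma$ and fails with step size $\gamma\sigma$. It remains to make the successful iterations select $(d_{i_l},d_{j_l})$.

**Case 1.** Take $\delta=\epsilon_f\sigma/2$. Then (11) follows from $c\le\epsilon_f\kappa^n/C_1$. At iterations with step size $\sigma$, shift the estimate at each prescribed point by $\epsilon_f\sigma^2$ in its owner's favor. Report all other values exactly. Before the shift, each prescribed point was worse than its owner's best point by at most $\sigma\delta+\mathcal O(\sigma^2)$. This is below $\epsilon_f\sigma^2$, because $\epsilon_f\ge L$ and $L$ is large. Algorithm 1 therefore selects the prescribed pair.

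**Case 2.** Take $\delta=(\sqrt\gamma-1)c\sigma/4$. Then (11) holds because $\kappa$ is large. For the prescribed pair, the left side of the test is at least $\sigma(\Phi(z^l)-2\delta)-\mathcal O(\sigma^2)$, which exceeds $c\sigma^2$ by (12). Polling this pair first makes the algorithm accept it.

In both cases, the run started at $z^0$ visits exactly the points $z^l$. By (2) and (12), all of them satisfy $\|\nabla f\|\ge c\sigma_0/2$. ∎
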